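# NEWTON'S METHOD CAN HAVE AN EMPTY BASIN AT MINIMIZERS SATISFYING HIGHER-ORDER SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zadachyn's sufficient condition of order $p$ for a degenerate minimum was proposed as a basis for the convergence analysis of Newton-type methods. We show how little it guarantees for the undamped Newton method. There is a $C^4$ function of four variables that satisfies the fourth-order condition, and no Newton sequence converges to its minimizer. For $p=32$ the same happens for a $C^\infty$ function of three variables, although for its Taylor polynomial the method converges from a set of positive measure. We also give a polynomial in three variables that satisfies the condition with $p=32$ and whose basin of attraction has measure zero. In contrast, the basin contains an open set if the Hessian has corank one, or if the pseudoinverse term of the condition vanishes and the function is of class $C^{p+1}$.

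**Key words:** unconstrained optimization, degenerate minimum point, optimality conditions, Newton's method, basin of attraction.

**2010 Mathematics Subject Classification:** 49M15, 65K10, 90C30, 90C46.

## 1. Introduction

A minimizer with a positive definite Hessian attracts Newton's method from all nearby points. For a singular Hessian, Zadachyn [1] gave a sufficient condition of even order $p$. It requires the $p$-th derivative, corrected by a term containing the pseudoinverse of the Hessian, to be positive on the kernel. He proposed to use it for estimating the convergence rate of Newton's and quasi-Newton methods, and left this to future work.

For singular roots of equations, linear convergence from open sets is known under regularity assumptions [2–4]. The closest earlier work is that of Griewank and Osborne [5] on irregular roots with a one-dimensional kernel; see also the survey [6]. Their system $(\frac{29}{16}x^3-2xy,\ y-x^2)$ makes Newton's method diverge from points arbitrarily close to the root. However, it is the gradient of $\frac12(y-x^2)^2-\frac3{64}x^4$, so the root is a saddle point, which the fourth-order test of [1] rejects. For minimizers there are positive results: Newton's method converges linearly on Powell's singular function [7], and a gradient method with adaptive steps converges almost linearly under fourth-order growth [8]. It is therefore natural to expect that a point accepted by the test attracts Newton's method from an open set, or at least from somewhere.

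The aim of this paper is to disprove both expectations. The basin can be *empty*, already at the lowest order $p=4$ in the class $C^4$ used in [1] (Theorem 2.2), and at $p=32$ in the class $C^\infty$ (Theorem 2.3). For a polynomial with $p=32$ it can have measure zero (Theorem 2.4). We are not aware of earlier examples of either kind under the condition of [1]. Theorem 2.1 shows that such examples need corank at least two and, in the class $C^{p+1}$, a nonzero pseudoinverse term.

That term is the source of the failure. It slows down one kernel variable $x$. Another kernel variable $v$ then decreases so much faster that terms of order greater than $p$, which the test does not see, come to dominate the Newton equation for $v$.

## 2. Newton's method under higher-order optimality conditions

Let $p\ge4$ be even, $m=p/2$, and let $f$ be of class $C^p$ near $0\in\mathbb R^n$. Assume that $f'(0)=0$ and that $H=f''(0)$ is positive semidefinite, singular and nonzero. Let $P$ be the orthogonal projector onto $\operatorname{Ker}H$, let $P^\perp=I-P$, and let $H^+$ be the pseudoinverse. For $u\in\operatorname{Ker}H$ put

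$$a(u)=\frac1{m!}P^\perp f^{(m+1)}(0)[u^m],\qquad g(u)=\frac1{p!}f^{(p)}(0)[u^p]-\frac12\langle H^+a(u),a(u)\rangle .$$

We say that $f$ satisfies $(Z_p)$ if, in addition, for all nonzero $u\in\operatorname{Ker}H$ and all $h\perp\operatorname{Ker}H$,

$$f^{(l)}(0)[u^l]=0\ \ (1\le l<p),\qquad f^{(l+1)}(0)[h,u^l]=0\ \ (1\le l<m),\qquad g(u)>0. \tag{2.1}$$

This is the hypothesis of [1, Theorem 2.2]. By that theorem, $f(z)-f(0)\ge m_0(\|P^\perp z\|^2+\|Pz\|^p)$ near $0$ for some $m_0>0$.

A *Newton sequence* is an infinite sequence $z_k$ with $f''(z_k)$ invertible and $z_{k+1}=z_k-f''(z_k)^{-1}f'(z_k)$. The *basin* $\mathcal B(f)$ is the set of starting points of Newton sequences that tend to $0$. We often omit the index and mark the next iterate by $+$. The symbols $\asymp$ and $\gtrsim$ denote equality and inequality up to positive constant factors.

Our examples have the form

$$f(u,y)=\frac\kappa2\,|y+q(u)|^2+G(u),\qquad\kappa>0. \tag{2.2}$$

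Put $e=y+q(u)$ and $\delta=u_+-u$. Eliminating the step in $y$ turns the Newton equations into

$$\big(G''(u)+\kappa\langle e,q''(u)\rangle\big)\delta=-G'(u),\qquad e_+=q(u+\delta)-q(u)-q'(u)\delta. \tag{2.3}$$

The matrix in (2.3) is invertible exactly when $f''$ is. For a scalar $x\neq0$ and $x_+=(1-\rho)x\ne0$ we have

$$x_+^m-x^m-mx^{m-1}(x_+-x)=\varphi(\rho)\,x_+^m,$$

where

$$\varphi(\rho)=1-\frac{1-m\rho}{(1-\rho)^m},\qquad\varphi'(\rho)=\frac{m(m-1)\rho}{(1-\rho)^{m+1}}.$$

We begin with the cases in which $(Z_p)$ does give convergence. For $p=4$, case (a) is essentially contained in [5, 6].

**Theorem 2.1.** *(convergence from an open set). Let $f$ satisfy $(Z_p)$, and suppose that either*

*(a) $\dim\operatorname{Ker}H=1$, or*

*(b) $a\equiv0$ and $f\in C^{p+1}$.*

*Then $\mathcal B(f)$ contains an open set, with $0$ in its closure, from which the convergence is R-linear.*

*Proof.* The method is invariant under linear changes of variables. So we may write $z=(u,y)$, where $u\in\operatorname{Ker}H$ and $H$ is the identity in $y$. By (2.1) and Taylor's formula, as $t\to0$,

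$$t^{-p}\big(f(tu,t^my)-f(0)\big)\longrightarrow\hat f(u,y)=\tfrac12|y+a(u)|^2+g(u) \tag{2.4}$$

in $C^2$ on compact sets. The error is $O(t)$ if $f\in C^{p+1}$.

(a) Write $a(u)=a_0u^m$, $g(u)=\gamma u^p/p$ and $Y=y/u^m+a_0$. By (2.3), the Newton map of $\hat f$ is

$$u_+=(1-\rho)u,\qquad Y_+=\varphi(\rho)a_0,\qquad\rho=\big(p-1+m(m-1)\langle a_0,Y\rangle/\gamma\big)^{-1}.$$

Let $Q$ be the compact set defined by $|Y|\le1+\varphi(\frac12)|a_0|$ and $m(m-1)\langle a_0,Y\rangle\ge-\gamma$. On $Q$ we have $\rho_0\le\rho\le\frac12$ for some $\rho_0>0$, and $Y_+$ lies in a compact subset of the interior of $Q$. Apply (2.4) with $t=u$. For small $\varepsilon$, the Newton map of $f$ preserves the set $\{0<|u|<\varepsilon,\ Y\in Q\}$, and $|u_+|\le(1-\rho_0/2)|u|$ there.

(b) Let $\bar u$ minimize $g$ on the unit sphere. The form $g(u)-g(\bar u)|u|^p$ is nonnegative and vanishes at $\bar u$, so $g''(\bar u)$ is positive definite. The Newton map of $\hat f$ is $(u,y)\mapsto(\frac{p-2}{p-1}u,0)$. Hence, if $u$ is small, $u/|u|$ is near $\bar u$ and $|y|\le|u|^m$, the Newton step for $f$ gives

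$$u_+=\tfrac{p-2}{p-1}u+O(|u|^2),\qquad y_+=O(|u|^{m+1}).$$

The changes of the direction $u/|u|$ add up to $O(|u_0|)$, so these conditions persist for all iterates. □

In the rest of the section $p$ is $4$ or $32$, $y$ is scalar, and $x$ is the first coordinate of $u$. We shall have $q=x^m+o(|u|^m)$ and $G=\frac1p\sum u_i^p+o(|u|^p)$. Then $a(u)=(0,\kappa x^m)$ and $g(u)=\frac1p\sum u_i^p$, so $(Z_p)$ holds. Fix the constants

$$\rho_*=\frac2{3(p-1)},\qquad\lambda=1-\rho_*,\qquad c=\frac{p-1}{2\varphi(\rho_*)},\qquad\kappa=\frac c{m(m-1)},$$

and put $T(\rho)=1/(p-1+c\varphi(\rho))$, so that $T(\rho_*)=\rho_*$.

**Lemma 2.1.** *(the slow variable). Let $x_k\ne0$, $x_k\to0$ and $\rho_k=1-x_{k+1}/x_k$. Suppose that for some $\varepsilon>0$*

$$\rho_{k+1}=T(\rho_k)+O\big((|x_k|+|x_{k+1}|)^\varepsilon\big).$$

*Then $\rho_k\to\rho_*$, and $x_k/\lambda^k$ has a finite nonzero limit. For $p=32$ we have $0<|T'(\rho_*)|<0.8$, and if $\varepsilon=6$ then $\rho_k-\rho_*=O(\lambda^{6k})$.*

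*Proof.* Since $x^m$ is convex, $\varphi\ge0$. So $\rho_k$ is bounded, its set $\Omega$ of limit points lies in $I=[0,\frac1{p-1}]$, and $\Omega\subset T(\Omega)$.

For $p=4$ we have $\rho\varphi'/\varphi=2/(1-\rho)$. For $p=32$, integrating $(\rho\varphi')'=(2+\frac{17\rho}{1-\rho})\varphi'$ gives $\rho\varphi'/\varphi\le2+\frac{17\rho}{1-\rho}$. In both cases $0\le\rho\varphi'\le3\varphi$ on $I$. Thus $\Phi=\varphi(\rho)/\varphi(\rho_*)$ lies between $1$ and $t^3$, where $t=\rho/\rho_*$. For $t\ne1$,

$$\Big|\frac{T(\rho)}{\rho_*}-1\Big|=\Big|\frac3{2+\Phi}-1\Big|\le\frac{|t^3-1|}{2+t^3}<|t-1|,$$

because $2+t^3-(1+t+t^2)=(t-1)^2(t+1)$. Therefore $\Omega=\{\rho_*\}$.

The number $|T'(\rho_*)|=\rho_*\varphi'(\rho_*)/(3\varphi(\rho_*))$ equals $6/7$ for $p=4$ and is at most $72/91$ for $p=32$. As $x_k$ decreases geometrically, so does $\rho_k-\rho_*$, and the product $\prod\frac{1-\rho_k}\lambda$ converges. The last assertion follows from $0.8<\lambda^6$. □

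Let $\tau(x)=\log|x|/\log\lambda$ and $n_j=j!+j/2$. Take $\chi\in C^\infty(\mathbb R)$ supported in $[0,2]$ and equal to $1$ on $[\frac14,1]$. For amplitudes $A_j>0$ define

$$\psi(x)=\sum_{j\ge3}A_j\,\chi(\tau(x)-n_j),\qquad\psi(0)=0. \tag{2.5}$$

The terms have disjoint supports. On the $j$-th support, $|x|\asymp\lambda^{n_j}$ and $|\psi^{(l)}(x)|\le C_lA_j|x|^{-l}$.

**Lemma 2.2.** *(sudden onset). Let $x_k/\lambda^k$ have a finite nonzero limit. Then for infinitely many $j$ there is an index $k=n_j+O(1)$ such that, with $i_0=2(j-1)!=o(k)$,*

$$\psi(x_i)=\psi'(x_i)=0\quad(i_0\le i<k),\qquad\psi(x_k)=A_j,\qquad\psi'(x_k)=0 .$$

*Proof.* Let $\theta=\lim(\tau(x_k)-k)$. One of the numbers $\theta$ and $\theta-\frac12$ has fractional part $\theta'\in(\frac14,1)$. For large $j$ of the corresponding parity, choose $k$ with $k+\theta-n_j=\theta'$. Then $\tau(x_k)-n_j\in(\frac14,1)$, and $n_{j-1}+2<\tau(x_i)<n_j$ for $i_0\le i<k$. □

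**Theorem 2.2.** *(empty basin at order four). Let $p=4$, so that $\lambda=7/9$, and take $A_j=\lambda^{4.01n_j}$ in (2.5). The function*

$$f=\frac{147}{32}(y+x^2)^2+\frac{x^4+v^4+w^4}4+\big(v^4+|x|^{4.8}\big)w+\psi(x)v$$

*is of class $C^4$ on $\mathbb R^4$, satisfies $(Z_4)$, and has $\mathcal B(f)=\varnothing$.*

*Proof.* We have $\psi^{(l)}=O(|x|^{4.01-l})$ for $l\le4$. So the last two terms of $f$ are $C^4$ and have zero Taylor polynomial of order four, which gives the first two assertions.

Suppose that a Newton sequence tends to $0$. If $x_k=0$, then (2.3) gives $x_{k+1}=e_{k+1}=0$, and the next Hessian is singular. So $x_k\ne0$ for all $k$. Since $2\kappa e_{k+1}=c\varphi(\rho_k)x_{k+1}^2$, the $x$-equation of (2.3) gives $\rho_{k+1}=T(\rho_k)+O(|x_{k+1}|^{0.01})$. Thus Lemma 2.1 applies. The other two equations are

$$3v^2(1+4w)\,\delta_v=-v^3(1+4w_+)-\psi+\rho x\psi', \tag{2.6}$$

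$$3w^2w_+=2w^3+B,\qquad B=(4.8\rho-1)|x|^{4.8}-v^3(v+4\delta_v). \tag{2.7}$$

Note that $4.8\rho_*-1=1/15$ and $2/3<\lambda^{1.61}$.

Take large $j$, $k$ and $i_0$ from Lemma 2.2. The constants below do not depend on $j$. For $i_0\le i<k$ we have $v_i\ne0$, since otherwise the $v$-row of the Hessian vanishes. Then (2.6) gives $v_{i+1}=(\frac23+o(1))v_i$. Hence there is $i_1=O(i_0)$ such that

$$|v_i|\le\lambda^{1.61i},\qquad0<B_i\asymp\lambda^{4.8i}\qquad(i_1\le i\le k).$$

In this range $w_i\neq0$ by (2.7). If $w_i<0$ and $w_{i+1}\le0$, then $|w_{i+1}|\le\frac23|w_i|$ and $2|w_i|^3\ge B_i$. This can last only until an index $i_2=O(i_0)$. From then on $w_i>0$, and the inequality of arithmetic and geometric means gives

$$w_{i+1}=\tfrac13\big(2w_i+B_i/w_i^2\big)\ge B_i^{1/3}.$$

Consequently $w_{i+1}\le\frac23w_i+O(\lambda^{1.6i})$ for $i_2<i\le k$, and therefore $w_{k+1}=O(\lambda^{1.6k})$.

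At step $k$, the right side of (2.6) has modulus $\asymp\lambda^{4.01k}$, while $v_k^2\le\lambda^{3.22k}$. So $|v_{k+1}|\gtrsim\lambda^{0.79k}$.

At step $k+1$, the terms of (2.6) containing $\psi$ are $o(|v_{k+1}|^3)$. Hence $\delta_v=-(\frac13+o(1))v_{k+1}$ and

$$B_{k+1}\gtrsim v_{k+1}^4\gtrsim\lambda^{3.16k}.$$

On the other hand, (2.7) gives $B_{k+1}=O(w_{k+1}^2)=O(\lambda^{3.2k})$. This is a contradiction. □

To obtain smooth examples we make $v$ decrease faster than any geometric sequence. From now on $p=32$, so that $\lambda=91/93$ and $\kappa$ is rational. Put $b=-896/15779$ and

$$f_\psi=\frac\kappa2\big(y+x^{16}+240\,b\,x^{22}v^6\big)^2+\frac{x^{32}+v^{32}}{32}+x^{38}v^6+2x^{54}+\psi(x)v, \tag{2.8}$$

where $\psi\in C^\infty$ and $\psi=O(x^{52})$ at $0$. Each $f_\psi$ satisfies $(Z_{32})$, and its Hessian is singular when $x=0$.

For $x\ne0$ replace $y$ by the coordinate $E=ce/x^{16}$, and put $E_*=31/2$. The $v$-equation of (2.3) is

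$$\big(31v^{30}+Dx^{38}v^4\big)v_+=30v^{31}+Kx^{38}v^5+\rho x\psi'-\psi, \tag{2.9}$$

$$D=30(1+bE),\qquad K=24+228\rho+bE(30+132\rho).$$

At $(\rho_*,E_*)$ we have $K=0$ and $D=D_*=1830/509$. The constant $b$ was chosen for this cancellation, which imitates the classical correction of Newton's step by the multiplicity of a root.

**Lemma 2.3.** *(convergent sequences of $f_\psi$). Along any Newton sequence of $f_\psi$ that tends to $0$, the ratio $x_k/\lambda^k$ has a finite nonzero limit, and $\rho_k-\rho_*$, $E_k-E_*$ and $K_k$ are $O(\lambda^{6k})$.*

*Proof.* For small $x$ and $|v|,|v_+|\le1$, the $x$-equation of (2.3), divided by $x^{31}$, reads

$$\big(31+E+O(x^6)(1+|E|)\big)\rho=1+O(x^6)(1+|E|).$$

With $M=|x|+|x_+|$ we have $e_+=\varphi(\rho)x_+^{16}+O(M^{22})$. The form

$$(1+\varphi(\rho))x_+^{16}=2x_+^{16}-16x^{15}x_++15x^{16}$$

is positive definite. Hence $E_+=c\varphi(\rho)+O(M^6)(1+\varphi(\rho))$. It follows that $\rho_+=T(\rho)+O(M^6)$, and Lemma 2.1 applies. □

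If $\psi=0$ or $\psi=x^{52}$, the same two equations can be written as

$$\rho=\frac1{31+E}+x^6h_1,\qquad E_+=\Theta(E)+x^6h_2,\qquad\Theta(E)=c\varphi\Big(\frac1{31+E}\Big). \tag{2.10}$$

Here $h_1,h_2$ are rational functions of $(x,E,v,v_+)$. They are bounded together with their first derivatives when $x$ is small, $E$ is near $E_*$ and $|v|,|v_+|\le1$. Also $\Theta(E_*)=E_*$ and $\Theta'(E_*)=T'(\rho_*)$.

In these two cases the Newton map is rational. In the coordinates $(x,E,v)$ it extends regularly to $(0,E_*,\frac12)$, with Jacobian determinant $\frac{30}{31}\lambda T'(\rho_*)\ne0$. So it is a local diffeomorphism off an algebraic hypersurface, and *preimages of null sets are null*.

**Theorem 2.3.** *(empty basin for a smooth function). Let $\psi$ be given by (2.5) with $A_j=\exp(-n_j^{3/2})$. Then $f_\psi\in C^\infty(\mathbb R^3)$ satisfies $(Z_{32})$ and $\mathcal B(f_\psi)=\varnothing$. Its Taylor series at $0$ is the polynomial $f_0$, and $\mathcal B(f_0)$ has positive measure in every neighborhood of $0$.*

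*Proof.* The bounds after (2.5) show that $\psi$ is smooth and that all its derivatives vanish at $0$.

Suppose that a Newton sequence of $f_\psi$ tends to $0$. By Lemma 2.3 we may take large $j$, $k$ and $i_0$ from Lemma 2.2. For $i_0\le i<k$, invertibility of the Hessian gives $v_i\ne0$. With $U=v^{26}/x^{38}$, equation (2.9) yields

$$\frac{|v_+|}{|v|}\le\frac{30U+|K|}{31U+D}\le\frac{30}{31}<\lambda^{3/2}. \tag{2.11}$$

Since $i_0=o(k)$, we get $|v_i|\le\lambda^{3i/2}$ for $k/2\le i<k$. For these $i$ we have $U_i=O(\lambda^i)$, so the first inequality in (2.11) gives $|v_{i+1}/v_i|=O(\lambda^i)$. Hence $|v_k|\le\exp(-\gamma k^2)$, with $\gamma>0$ independent of $j$. But at step $k$, equation (2.9) gives $A_j=O(v_k^4)$, which is false for large $j$.

Now let $\psi=0$, and consider

$$W=\{0<x<\varepsilon,\ |E-E_*|<\eta,\ 0<|v|<\varepsilon\},\qquad\varepsilon\ll\eta\ll1.$$

On $W$, equation (2.9) expresses $v_+/v$ as an affine function of $\rho$ with bounded coefficients. Substitution in the $x$-equation shows that the linear system (2.3) has a unique solution, and that (2.10) and (2.11) hold. Since $|\Theta'(E_*)|<0.8$, the set $W$ is mapped into $W\cup\{v=0\}$, and both $x$ and $|v|$ decrease by a fixed factor. The points whose iterates reach $v=0$ form a null set. All other points of $W$ belong to $\mathcal B(f_0)$. □

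**Corollary 2.1.** *(derivatives do not decide convergence). For $C^\infty$ functions of three variables satisfying $(Z_{32})$, no condition on the derivatives at $0$, even of all orders, is necessary and sufficient for $\mathcal B(f)$ to be nonempty, or to have positive measure.*

Theorems 2.2 and 2.3 do not rely on a Hessian that is singular on a large set. For each fixed $x\ne0$, its determinant is a nonzero polynomial in the other variables, so it is invertible almost everywhere.

Nor can a step from a point near $0$ land exactly on $0$. In both examples $x_+=e_+=0$ and $v_+=0$ force $x=0$. For (2.8) the Hessian is then singular. In Theorem 2.2, equation (2.6) with $v_+=w_+=0$ also forces $v=0$, and the Hessian is again singular.

**Theorem 2.4.** *(null basin for a polynomial). For $\psi=x^{52}$, the polynomial (2.8) has rational coefficients, satisfies $(Z_{32})$, and has $0$ as its unique global minimizer. Its basin has Lebesgue measure zero.*

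*Proof.* Young's inequality gives $x^{52}|v|\le v^{32}/32+|x|^{1664/31}$. Treating $|x|\le\frac12$ and $|x|\ge\frac12$ separately, we get $|x|^{1664/31}<x^{32}/32+2x^{54}$ for $x\ne0$. Hence $f_\psi>0$ away from the origin. For the basin we use the standard technique of invariant cones.

*Step 1. The tail of a convergent sequence.* Since $f_\psi$ is even in $x$, we may assume by Lemma 2.3 that $x_k>0$ for large $k$. As $52\rho_*-1=11/93\ne0$, equation (2.9) shows that $v_k\ne0$ for large $k$. It takes the form

$$v_+=v\,\frac{30U+K+(52\rho-1)V}{31U+D},\qquad U=\frac{v^{26}}{x^{38}},\quad V=\frac{x^{14}}{v^5}. \tag{2.12}$$

From $U^5V^{26}=x^{174}$ we get $\max(U,|V|)\ge x^{174/31}$. Since $174/31<6$, it follows that $K=o(U+|V|)$. So eventually $v>0$ implies $v_+>0$.

If $v_k<0$ for all large $k$, then $V<0$ and (2.11) holds. As in the previous proof, $v_k$ then decreases faster than any geometric sequence. Thus $U\to0$ and $V\to-\infty$, and (2.12) changes the sign of $v$, a contradiction. Hence $v_k>0$ eventually, and $v_+\asymp v(U+V)/(U+1)$.

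Write $v=x^\alpha$. For $\alpha\ge1.6$ we obtain $v_+\asymp x^{27\alpha-38}+x^{14-4\alpha}$. Since $v_+\to0$, eventually $\alpha<3.5$. If $1.6\le\alpha\le2.6$, then $v_+=O(x^{3.6})$, which violates this bound at the next step. So every late iterate is either

$$\textit{high }\ (0\le\alpha\le1.6)\qquad\text{or}\qquad\textit{low }\ (2.6\le\alpha\le3.5).$$

Let $S_k$ be the Borel set of initial points $z_k$ of Newton sequences $(z_i)_{i\ge k}$ all of whose terms are high or low and satisfy

$$\lambda^{i+1}\le x_i\le\lambda^{i-1},\qquad|E_i-E_*|\le\lambda^{5i}.$$

After a shift of the index, our convergent sequence has $z_k\in S_k$ for all large $k$. Since preimages of null sets are null, it suffices to prove that $S_k$ is null for $k\ge k_0$. Below, all constants are absolute and $k_0$ is sufficiently large.

*Step 2. Invariant cones.* Put $r=19/13$, $\xi=\log x$ and $s=\log v-r\xi$, so that $U=\exp(26s)$. On $S_k$, (2.10) shows that $\rho-\rho_*$ and $K$ are $O(\lambda^{5k})$.

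At high points, $1/U=O(\lambda^{-3.6k})$ and $V/U=O(\lambda^{2.4k})$. At low points, $1/V=O(\lambda^{-k})$ and $U=O(\lambda^{29k})$. Taking logarithms in (2.12), we obtain

$$s_+=F(s)+R\quad\text{(high)},\qquad s_+=-4s+\tfrac{87}{13}\xi+\text{const}+R\quad\text{(low)},$$

where

$$F(s)=s-d-\log\Big(1+\frac{D_*}{31}\exp(-26s)\Big),\qquad d=\log\frac{31}{30}+r\log\lambda .$$

Here $d>0$, because $r<3/2$ and $30/31<\lambda^{3/2}$. For each type, the constraints above define a convex set of values of $(\xi,s,\rho,E)$. On it the remainder $R$ and its partial derivatives satisfy

$$R,\ R_\xi,\ R_s=O(\lambda^k),\qquad R_\rho,\ R_E=O(\lambda^{-4k}).$$

The function $F$ is an increasing concave bijection of $\mathbb R$, with $F'\ge1$ and $\log F'$ Lipschitz. Moreover,

$$F(s)\le s-d,\qquad F(s)\le27s+C. \tag{2.13}$$

Call $\Gamma\subset S_k$ *flat* if the coordinate differences of any two of its points satisfy

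$$|\Delta E|\le\lambda^{5k}|\Delta s|,\qquad|\Delta\xi|\le(10^{-3}-\lambda^{k/2})|\Delta s|.$$

Take two points of the same type in a flat set, and let $\Sigma=|\Delta s|+|\Delta s_+|$. We have $|\Delta v|\le|\Delta s|+r|\Delta\xi|$, the same inequality for the next iterates, and $\Delta\xi_+=\Delta\xi+O(|\Delta\rho|)$. So (2.10) gives $\Delta\rho=O(\lambda^{5k}\Sigma)$, and then $\Delta R=O(\lambda^k\Sigma)$. Therefore

$$|\Delta s_+|\ge(1-C\lambda^k)\,|\Delta F(s)|\quad\text{(high)},\qquad|\Delta s_+|\ge3.99\,|\Delta s|\quad\text{(low)}. \tag{2.14}$$

In both cases, using (2.10) again,

$$|\Delta E_+|\le(0.8+o(1))\lambda^{5k}|\Delta s_+|,\qquad|\Delta\xi_+|\le\big(10^{-3}-\lambda^{k/2}+O(\lambda^k)\big)|\Delta s_+|.$$

Since $\lambda^5>0.89$, the image of a flat set of points of one type is a flat subset of $S_{k+1}$.

*Step 3. Runs of high points.* Let $L_k=k\log(1/\lambda)$. On $S_k$, low points have $s\le-L_k$, and high points have $-L_k<s\le1.5L_k$. By (2.13), a run of high points starting in $S_k$ brings $s$ below any fixed negative constant within $1.5L_k/d+O(1)$ steps. After that, $|s|$ at least doubles at each step. So the length of the run is at most

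$$N_k=1.5L_k/d+O(\log k).$$

Let $\Gamma\subset S_k$ be flat, and let $\Gamma_\ell$ be its part whose first low iterate has index $k+\ell$. Fix $1\le\ell\le N_k$ and put $\sigma_i=F^{-i}(-L_{k+\ell})$. The map $F^{-1}$ is increasing and $1$-Lipschitz, so orbits from $\Gamma_\ell$ satisfy

$$s_{k+\ell-i}\le\sigma_i+O(\lambda^{k+\ell-i})\qquad(0\le i\le\ell).$$

Concavity gives $F'(\sigma_i)\ge(\sigma_i-\sigma_{i-1})/(\sigma_{i+1}-\sigma_i)$. By (2.14), any two such orbits satisfy

$$\frac{|\Delta s_{k+\ell}|}{|\Delta s_k|}\ge(1-o(1))\prod_{i=1}^\ell F'(\sigma_i)\ge(1-o(1))\frac{\sigma_1-\sigma_0}{\sigma_{\ell+1}-\sigma_\ell}\ge\frac{0.9L_{k+\ell}}{\omega_\ell}. \tag{2.15}$$

In the last inequality we used $\sigma_1\ge(\sigma_0-C)/27$ and the notation

$$\omega_\ell=\sigma_{\ell+1}-\sigma_\ell=d+\log\Big(1+\frac{D_*}{31}\exp(-26\sigma_{\ell+1})\Big).$$

By (2.13), $\sigma_i\ge-27^{-i}L_{k+\ell}-C$ and $\sigma_{i+1}\ge\sigma_i+d$. Hence $\omega_\ell\le27^{-\ell}L_{k+\ell}+O(1)$ for all $\ell$, and $\omega_\ell=d+o(1)$ uniformly for $\sqrt k\le\ell\le N_k$. Consequently

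$$\sum_{1\le\ell\le N_k}\omega_\ell\le\Big(\frac1{26}+1.5+o(1)\Big)L_k\le1.6L_k. \tag{2.16}$$

*Step 4. Measure.* Let $|\Gamma|$ be the outer Lebesgue measure of the projection of $\Gamma$ to the $s$-axis. Let $\nu$ be the supremum of $|\Gamma|/L_k$ over all $k\ge k_0$ and all flat sets $\Gamma\subset S_k$ of low points. It is finite, since $s=O(L_k)$ on $S_k$. By (2.15) and (2.16), every flat $\Gamma\subset S_k$ satisfies

$$|\Gamma|\le\sum_{0\le\ell\le N_k}|\Gamma_\ell|\le\nu L_k+\frac\nu{0.9}\sum_{1\le\ell\le N_k}\omega_\ell\le3\nu L_k. \tag{2.17}$$

If $\Gamma$ consists of low points, apply (2.17) to its image and use (2.14). This gives $|\Gamma|\le3\nu L_{k+1}/3.99\le0.8\,\nu L_k$. Thus $\nu=0$, and $|\Gamma|=0$ for every flat set by (2.17).

Each line on which $x$ and $E$ are constant meets $S_k$ in a flat set. By Fubini's theorem, $S_k$ is null. □

**Corollary 2.2.** *(least dimension). The least $n$ for which a function on $\mathbb R^n$ satisfying some $(Z_p)$ can have an empty basin is three, and the least corank of its Hessian is two. The same holds for polynomials with a basin of measure zero.*

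*Proof.* For $n\le2$, a singular nonzero Hessian has corank one, and Theorem 2.1(a) excludes corank one in every dimension. Theorems 2.3 and 2.4 provide examples with $n=3$ and corank two. □

## 3. Conclusion

The sufficient condition of [1] gives linear convergence of Newton's method from an open set in corank one, and for $C^{p+1}$ functions whose pseudoinverse term vanishes. In general it does not give a single convergent Newton sequence, even for $p=4$. For $C^\infty$ functions, convergence cannot be characterized by the derivatives at the minimizer. A convergence theory based on this condition therefore needs further assumptions or a modified method.

The examples are specially constructed, and we do not claim that their behavior is generic. They concern the undamped method only. We have not tried to minimize the order $32$, and we do not know whether a $C^\infty$ or polynomial example exists with $p=4$.

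## References

1. V. Zadachyn, *Higher-order optimality conditions for degenerate unconstrained optimization problems*, Journal of Optimization, Differential Equations and Their Applications, **30** (1) (2022), 88–97.
2. G. W. Reddien, *On Newton's method for singular problems*, SIAM J. Numer. Anal., **15** (1978), 993–996.
3. D. W. Decker, C. T. Kelley, *Newton's method at singular points. I*, SIAM J. Numer. Anal., **17** (1980), 66–70.
4. A. Griewank, *Starlike domains of convergence for Newton's method at singularities*, Numer. Math., **35** (1980), 95–111.
5. A. Griewank, M. R. Osborne, *Analysis of Newton's method at irregular singularities*, SIAM J. Numer. Anal., **20** (1983), 747–773.
6. A. Griewank, *On solving nonlinear equations with simple singularities or nearly singular solutions*, SIAM Review, **27** (1985), 537–563.
7. T. Steihaug, S. Suleiman, *Global convergence and the Powell singular function*, J. Global Optim., **56** (2013), 845–853.
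8. D. Davis, D. Drusvyatskiy, L. Jiang, *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth*, arXiv preprint arXiv:2409.19791 (2024).
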